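# Power Ramping in IoT Enabled Poisson Cellular Networks: Long Geometric Ladders Collapse, Slow Polynomial Ladders Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under power ramping, an Internet of Things (IoT) device climbs a ladder of $M$ power levels, one level per failed transmission. Spatiotemporal models suggest that ramping can enlarge the stability region of the cellular uplink. This paper bounds how far the ladder can be extended. We study the infinite Poisson uplink of Gharbieh, ElSawy, Bader, and Alouini without their approximations. The network has Rayleigh fading, full path-loss inversion, no peak power limit, and no backoff, and its queues start empty. For a geometric ladder with any fixed step and any device density, the throughput per device is $O(M^{-c})$ for some $c>0$. At every fixed arrival rate, the fraction of stable queues therefore vanishes as $M\to\infty$. For light traffic, every fixed point of the spatiotemporal model predicts the opposite. If the geometric ladder has no top, each device delivers only $O(\log^* t)$ packets in $t$ slots. For polynomial ladders $\rho_m\propto m^k$ in dense networks, we locate the onset of collapse within a constant factor: it occurs when $k$ is of the order of the inverse number of devices per base station per code.

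**Index Terms**—IoT, random access, power ramping, stability, stochastic geometry, interacting queues.

## I. Introduction

Cellular networks are expected to serve far more IoT devices than a base station (BS) can schedule individually. Uplink access then rests on simple rules that each device applies after a failure. One such rule is power ramping, which favors delayed packets by raising their power.

Gharbieh *et al.* [1] analyzed ramping by coupling a Markov chain for each queue with a stochastic geometry model of the interference. Their analysis treats the interference as independent across slots and solves the resulting fixed-point equation. For a short ladder with 4 dB steps, they found that ramping extends the stability region at high detection thresholds. Related approximate models followed, for example [2]. It is natural to ask whether a longer or steeper ladder improves this gain, and whether the fixed point remains a reliable guide when the ladder is extended.

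Existing work does not answer these questions. The stability bounds for static Poisson networks in [3] and the exact single-cell threshold in [4] concern powers that do not react to failures. The closest results are [5] and [6]. In [5], ramping with small steps is shown to lose its throughput when a saturated Aloha population becomes large. The collapse proved here occurs for every step, at arbitrarily low density and load. In [6], rare spatial clusters make static power control infeasible in an infinite random network, and a self-consistent approximation misses this. We use the same rare-region viewpoint, but our obstruction is dynamic. It dissolves, and we must prove that it keeps forming again.

Self-sustained jamming is also the classical cause of instability in backoff protocols [7], [8]. The contrast that we find between polynomial and geometric ramping parallels the contrast between polynomial and exponential backoff in [9]. To our knowledge, no such result was known for power ramping in a spatial network of queues.

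### A. Methodology, Contribution, and Organization

Nearby devices that start the ladder together gain nothing on each other by ramping. A group of $n$ such devices keeps colliding for a time exponential in $n$, and its power rises meanwhile. Large groups are rare, but on a geometric ladder their power more than compensates for their distance. They then jam the lower levels of the ladder throughout the network. The contributions are as follows.

- For geometric ladders with a fixed step, the long-run throughput is $O(M^{-c})$ at every density. In dense networks it is $1/M$ up to a logarithmic factor (Theorem 1).
- For light traffic and long geometric ladders, every fixed point of the model in [1] is stable, although most queues in the network are not (Corollary 1).
- Every superpolynomial ladder without a top makes every queue unstable, at every positive density and arrival rate (Theorem 2).
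- In dense networks, the largest safe exponent of a polynomial ladder is determined within a constant factor (Theorem 3 and Corollary 2).

Section II gives the model, and Section III collects the tools. Section IV states the results, which Section V discusses. Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Assumptions

### A. Spatial & Physical Layer Parameters

The BSs and the devices form independent Poisson point processes $\Psi$ and $\Phi$ in $\mathbb R^2$. After scaling, their intensities are $1$ and $\alpha>0$. We call $(\Psi,\Phi)$ the *geometry*; it does not change with time. Device $x$ is served by its nearest BS $z_x$, at distance $R(x)$.

The path-loss exponent is $\eta>2$, and each device fully inverts its own path loss. The mean gain of device $y$ at the BS of device $x$ is therefore
$$g(y,x)=\big(R(y)/|y-z_x|\big)^\eta\le 1,$$
with equality when $x$ and $y$ share a cell.

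In every slot, each device draws one of $n_Z$ orthogonal codes uniformly, and each device–BS pair draws a unit-mean exponential fade $h_{y,z}$. All draws are independent. We write $\tilde\alpha=\alpha/n_Z$. The noise power is $\sigma^2\ge0$ and the detection threshold is $\theta>0$.

### B. MAC Layer Parameters

Slots are numbered $t=0,1,\dots$, and the buffers are infinite and initially empty. At the end of each slot, each device independently receives a packet with probability $a\in(0,1]$.

A *ladder* is a sequence $0<\rho_1\le\rho_2\le\cdots$ of length $M\le\infty$. It is *geometric* if $\rho_m=\rho_1\gamma^{m-1}$ with $\gamma>1$, and *polynomial* if $\rho_m=\rho_1m^k$ with $k>0$.

The protocol is the power-ramping scheme of [1]. A device with an empty buffer is *idle* and has phase $m_x(t)=0$. Any other device is *active* and transmits. Each packet starts in phase 1, and each failure raises the phase by one. A failure in phase $M$ returns the packet to phase 1, which we call a *wrap*.

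Let $P_x=\rho_{m_x(t)}$, with $\rho_0=0$. An active device $x$ succeeds if
$$P_xh_{x,z_x}>\theta\Big(\sigma^2+\sum_{y\ne x\text{ on the code of }x}P_y\,g(y,x)\,h_{y,z_x}\Big).\tag{1}$$
The sum is almost surely finite because $m_y(t)\le t$. We will often use the fact that a success in phase $m$ comes at least $m$ slots after the device's previous success.

Logarithms are natural unless a base is shown. Two constants recur:
$$D=n_Z(1+2/\theta),\qquad \kappa=10\eta(1+2/\theta),\qquad\text{so that}\quad \kappa/\tilde\alpha=10\eta D/\alpha .$$

## III. Outline of the Analytical Framework

### A. Service Probability

Let $\mathcal F_t$ be generated by the geometry and all draws before slot $t$. Put $u_{yx}=\theta g(y,x)P_y/P_x$. Averaging (1) over the fades and codes shows that, given $\mathcal F_t$, an active device succeeds with probability
$$p_x(t)=e^{-\theta\sigma^2/P_x}\prod_{y\ne x}\Big(1-\frac{u_{yx}}{n_Z(1+u_{yx})}\Big).\tag{2}$$
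We say that $y\neq x$ *jams* an active device $x$ if $g(y,x)P_y\ge P_x/2$.

**Lemma 1.** *If at least $j$ devices jam $x$, then $p_x(t)\le e^{-j/D}$. A BS decodes at most $D$ packets per slot.*

*Proof.* Each jammer contributes a factor of at most $1-1/D$ to (2). A decoded packet carries more than a fraction $\theta/(1+\theta)$ of the power received on its code, so at most $1+1/\theta$ packets are decoded per code. ∎

### B. Stochastic Geometry of Crowded Cells

An *$N$-crowd* is a set of $N$ devices that share a BS, have $R\ge1$, and lie within distance $e^{3N/\alpha}$ of the origin. If $y$ belongs to an $N$-crowd and $|z_x|\le e^{3N/\alpha}$, then
$$g(y,x)\ge 2^{-\eta}e^{-3\eta N/\alpha}.\tag{3}$$

**Lemma 2.** *For all large $N$, an $N$-crowd exists with probability at least $1-\exp(-e^{N/(2\alpha)})$.*

*Proof.* Define $r$ by $\alpha\pi(r^2-4)=1.1N$. Consider the event that the disc $B(0,2r+1)$ contains exactly one BS, that this BS lies in $B(0,1)$, and that at least $N$ devices satisfy $2\le|y|\le r$. These devices share that BS and have $R\ge 1$.

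For large $N$, the event has probability at least $\frac\pi2e^{-\pi(2r+1)^2}\ge e^{-5N/\alpha}$. The disc of radius $e^{3N/\alpha}$ contains at least $e^{5.5N/\alpha}$ disjoint translates of $B(0,2r+1)$, which give independent trials. ∎

When several crowds exist, one is selected by a fixed rule.

### C. Performance Metrics

Let $S_x(t)$ be the number of packets that $x$ delivers before slot $t$. Let $o$ be the typical device, added at the origin. The *throughput* is
$$T=\limsup_{t\to\infty}\mathbb E[S_o(t)]/t\ \le a .$$

A queue is *stable* if, given the geometry, its length is bounded in probability over time. Following [3], we consider the *stable fraction* $\varphi$, which is the probability that the queue of $o$ is stable. A stable queue has $S_o(t)/t\to a$ in probability, so Fatou's lemma gives
$$\varphi\le T/a.\tag{4}$$

### D. The Fixed-Point Prediction

The model of [1, Lemma 4 and Theorem 2] assigns probability $\Pi_m$ to phase $m$. With $v_{im}=\theta\rho_i/\rho_m$ and $c_V=3.575$, its success probabilities are
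$$\hat p_m=e^{-\theta\sigma^2/\rho_m}\prod_{i=1}^M\frac{\exp\!\big\{-\frac{2\tilde\alpha\Pi_iv_{im}}{\eta-2}\,{}_2F_1(1,1-\frac2\eta;2-\frac2\eta;-v_{im})\big\}}{\big(1+\frac{\tilde\alpha\Pi_iv_{im}}{c_V(1+v_{im})}\big)^{c_V}}.\tag{5}$$
The network is declared stable if the average of $\hat p_m$ over the active phases exceeds $a$. Otherwise the model uses the phase distribution of a saturated device. In both cases, a fixed point satisfies
$$\Pi_{m+1}=\Pi_m(1-\hat p_m)\ \ (m<M),\qquad \sum_m\Pi_m\le1,\qquad\sum_m\Pi_m\hat p_m\le a.\tag{6}$$

**Lemma 3.** *Consider a geometric ladder, and fix all parameters except $a$ and $M$. Let $p_*=\exp(-1-2\theta\sigma^2/\rho_1)$. There is $a_0\in(0,p_*)$ such that, for $a\le a_0$ and finite $M\ge1/a$, every fixed point has $\hat p_m\ge p_*$ for all $m$.*

*Proof.* The hypergeometric factor in (5) is at most 1, and $(1+v/c_V)^{c_V}\le e^v$. Hence
$$\hat p_m\ge e^{-J/\rho_m},\qquad J=\theta\sigma^2+\frac{\theta\tilde\alpha\eta}{\eta-2}\sum_i\Pi_i\rho_i .$$
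By (6), $\Pi_m$ is nonincreasing, and telescoping gives $\Pi_1\le a+\Pi_M\le a+1/M\le2a$.

Let $\rho_*$ be the least number of the form $\rho_1\gamma^{j}$, with $j\ge0$ an integer, that is at least $2\gamma J$. Then $\rho_*\le\rho_1+2\gamma^2J$. Once $\rho_m\ge\rho_*$, we have $1-\hat p_m\le1/(2\gamma)$, so $\Pi_m\rho_m$ at least halves at each further step. Therefore
$$\sum_i\Pi_i\rho_i\le 2a\Big(\frac{\gamma}{\gamma-1}+1\Big)(\rho_1+2\gamma^2J).$$
For small $a$, substituting this into the definition of $J$ gives $J\le2\theta\sigma^2+\rho_1$. ∎

## IV. Performance Analysis

We treat geometric ladders, ladders without a top, and polynomial ladders in turn. The theorems concern the exact network of Section II.

### A. Geometric Ladders

**Theorem 1.** *Consider a geometric ladder of finite length, and fix all parameters except $a$ and $M$.*

*(a) There are $c,C>0$ such that $T\le CM^{-c}$ for all $a$ and $M$.*

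*(b) If $\tilde\alpha\log\gamma\ge\kappa$, then for each fixed $a$, $T=O(\log M/M)$ as $M\to\infty$.*

*(c) There is $c'>0$ such that $T\ge c'/M$ whenever $a\ge1/M$.*

*Proof.* See Appendix A for (a) and Appendix B for (b).

For (c), note that in phase $M$ the typical device succeeds with probability at least
$$\underline p=e^{-\theta\sigma^2/\rho_1}\prod_{y\neq o}(1+\theta g(y,o))^{-1}>0 .$$
In any $2M$ consecutive slots, it receives a packet during the first $M$ with probability at least $1-1/e$. Within $M$ slots of that arrival, it either succeeds or transmits in phase $M$. Hence $T\ge(1-1/e)\mathbb E[\underline p]/(2M)$. ∎

Combining Theorem 1(a), inequality (4), and Lemma 3 separates the model from the network.

**Corollary 1.** *Fix any density, any step $\gamma>1$, and any $a\le a_0$. For all finite $M\ge1/a$, every fixed point of the model in [1] is stable, with mean service time at most $1/p_*$. In the exact network, $\varphi\le CM^{-c}/a$, which tends to zero as $M\to\infty$.*

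### B. Ladders Without a Top

Removing the wrap does not prevent the collapse. Let $\log^*t$ be the number of times the logarithm must be applied to bring $t$ to at most 1.

**Theorem 2.** *Let $M=\infty$ and $k_0=\kappa/(a\tilde\alpha)$. If $\rho_m/m^{k_0}\to\infty$, then almost surely $S_x(t)/t\to0$ for every device $x$, so every queue is unstable. For a geometric ladder, almost surely $S_x(t)=O(\log^*t)$ for every device $x$.*

*Proof.* Let $t$ be large and put $n=1+\lceil3D\log t\rceil$. The devices that receive a packet in slot 0 form a Poisson process of intensity $a\alpha$. By Lemma 2, this process contains an $n$-crowd, except with a probability that is summable in $t$.

Until one of its members succeeds, all members share a phase and jam one another. By Lemma 1, the probability that one succeeds before slot $t$ is at most $nt\cdot t^{-3}$, which is also summable. Almost surely, then, for all large $t$ the whole crowd is in phase $t$ in slot $t$.

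Fix a device $x$. For large $t$, (3) with $a\alpha$ in place of $\alpha$ gives $g(y,x)\ge t^{-k_0}$ for every member $y$. If the crowd is in phase $t$ and $P_x\le t^{-k_0}\rho_t$, then $n$ devices jam $x$, so $p_x(t)\le t^{-3}$. By the Borel–Cantelli lemma, all but finitely many successes of $x$ satisfy
$$\rho_{m_x(t)}>t^{-k_0}\rho_t .$$
The right side tends to infinity. Hence so do the phases at which $x$ succeeds, and so do the gaps between its successes.

For a geometric ladder, the inequality reads $t-m_x(t)<k_0\log_\gamma t$. The previous success occurred no later than slot $t-m_x(t)$. Iterating this relation gives $S_x(t)=O(\log^*t)$. ∎

This proof uses only groups formed in slot 0. For finite $M$ such groups have bounded power and eventually dissolve, so Theorem 1(a) needs a separate argument showing that new groups form.

### C. Polynomial Ladders

**Theorem 3.** *Let $\rho_m=\rho_1m^k$.*

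*(a) Suppose that $\varepsilon=\kappa(4+5/k)/\tilde\alpha<1$, and fix $a$. Then $T\le M^{\varepsilon-1}$ for all large finite $M$, and $T=0$ for $M=\infty$.*

*(b) There is $c_0>0$, depending only on $\theta$ and $\eta$, with the following property. If $\tilde\alpha\ge1$ and $k\le c_0/\tilde\alpha$, then almost surely every device $x$ has a number $\mu_x>0$ such that its queue is stable for all $a<\mu_x$ and all $M\le\infty$. The number $\mu_x$ depends on the geometry, but not on $a$ or $M$.*

*Proof.* See Appendix B for (a) and Appendix C for (b). ∎

In case (b), $\varphi\ge\mathbb P\{\mu_o>a\}$ for every $M$. Together with (4), this gives bounds of matching order in the density.

**Corollary 2.** *Let $\rho_m=\rho_1m^k$ and $\tilde\alpha\ge8\kappa$. Then*
$$\lim_{a\to0}\ \inf_M\varphi=\begin{cases}1,&k\le c_0/\tilde\alpha,\\[2pt]0,&k>10\kappa/\tilde\alpha.\end{cases}$$

## V. Discussion

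Corollary 1 differs from the familiar metastability of random access [4], in which a mean-field equation has several solutions and the network eventually leaves the favorable one. Here every solution is favorable. The independence approximation removes the repeated collisions that carry a group up the ladder, so the fixed-point equation gives no warning.

The results are asymptotic in the ladder length. They rely on the infinite plane, on power-law path loss, and on the absence of a peak power limit. They do not contradict the numerical results of [1] for a short ladder, and the constants have not been optimized for practical use.

Three questions remain open. We do not know whether the exponent $c$ in Theorem 1(a) can be taken close to 1 at every density, or whether the transition in Corollary 2 occurs at a single value of $k$. The theorems also do not cover ramping combined with random backoff, which breaks the lockstep.

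## VI. Conclusions

Power ramping in the infinite Poisson uplink cannot be improved indefinitely by adding levels. With any fixed step in dB, a long enough ladder destabilizes most queues at any fixed load, including loads that the spatiotemporal model declares stable. In dense networks, a polynomial ladder is safe at all lengths when its exponent is a small multiple of $1/\tilde\alpha$, and it collapses when the exponent is a large multiple.

## Appendix

Symbols introduced in each part are local to that part.

### A. Proof of Theorem 1(a)

Let $N$ be a large integer. We find a constant $\beta$ such that $T=O(N^{-1/2})$ whenever $M\ge N^\beta$. Taking $N=\lfloor M^{1/\beta}\rfloor$ then proves the claim. Since $T\le a$, we may assume that $a\ge1/N$. No constant below depends on $a$, $M$, $N$, or $t$.

Put $\theta'=10^{-\eta}\theta$, and fix an integer $n\ge2$ such that
$$n\Big(1-\frac{\theta'}{n_Z(1+\theta')}\Big)^{n-1}\le1-\gamma^{-1/(16\eta)}.\tag{7}$$

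**Step 1: Traps.** Let $e_1,\dots,e_N$ be equally spaced unit vectors, and let $\delta=1/(2N^2)$. A disc $B(v,2)$ is a *trap* if it contains one BS within $\delta$ of each point $v+e_i$, one device within $\delta$ of each point $v+e_i/2$, and no other BS or device.

For $i\ne j$ we have $|e_i/2-e_j|^2\ge\frac14+8/N^2$, and hence $|e_i/2-e_j|\ge\frac12+4/N^2$. The $N$ devices of a trap are therefore served by its $N$ distinct BSs, and they have $R\ge1/4$.

Every device in the network is at least $1/4$ away from each of these BSs, and any two of these BSs are within $9/4$ of each other. For devices $x,x'$ of one trap and any device $y$, it follows that
$$g(y,x')\le10^\eta g(y,x),\qquad g(x',x)\ge10^{-\eta}.\tag{8}$$

A given disc is a trap with probability $(\alpha\pi^2\delta^4)^Ne^{-4\pi(1+\alpha)}\ge N^{-9N}$. Tile the plane with squares of side $s=4N^{5N}$. Each square holds a grid of $N^{10N}$ disjoint discs of radius 2, so one of them is a trap except with probability at most $\exp(-N^N)$. The first such disc, in a fixed order, is *the trap of the square*.

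Suppose that $x$ lies in a square with a trap, and that $y$ is a trap device in the same $b\times b$ block of squares. Then $|y-z_x|\le|y-x|+R(x)\le3bs$, so
$$g(y,x)\ge(12bs)^{-\eta}.\tag{9}$$

**Step 2: Open and ready squares.** Set
$$\ell=N+\lceil\eta\log_\gamma(12s)\rceil=O(N\log N),\qquad W=\lceil4n\ell/N\rceil=O(\log N),\qquad K=N\ell .$$

A square is *open* in slot $t$ if it has a trap and contains an active device $x$ with $m_x(t)\le N$ and $p_x(t)>e^{-N/(4D)}$. By (9) with $b=1$ and Lemma 1, a square is not open if at least $N/4$ devices of its trap have phase above $\ell$.

Call a device *low* if its phase is at most $2K$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the codes drawn in slot $t$ by the devices that are not low. A *tuple* is a set of $n$ active low devices of one trap whose phases differ by at most $W$.

A square is *ready* in slot $t$ if its trap contains either $n$ idle devices, or a tuple with a member $x$ such that $\mathbb P\{x\text{ succeeds}\mid\mathcal G_t\}\ge N^{-5}$. Readiness is $\mathcal G_t$-measurable.

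**Step 3: A ready square can launch a group.** We show that there is an integer constant $C_1\ge3$ with the following property. Given $\mathcal G_t$, the ready squares have independent *launch events*, each of probability at least $\exp(-N^{C_1})$. On its launch event, a square has $n$ specified trap devices in phase 1 in slot $t+1$.

If $n$ devices are idle, the launch event is that all of them receive a packet. It has probability $a^n\ge N^{-n}$.

Otherwise, take the tuple and its member $x$. On some code $\chi$, the device $x$ succeeds with conditional probability at least $N^{-5}$. Taking logarithms gives
$$\frac{\theta\sigma^2}{P_x}+\sum_{y\text{ not low, on }\chi}\log(1+u_{yx})+\frac1{n_Z}\sum_{y\ne x\text{ low}}\frac{u_{yx}}{1+u_{yx}}\le5\log N .$$
Let $\mathcal A$ be the set of devices that are low or use $\chi$; it is $\mathcal G_t$-measurable. A low device has $u_{yx}\le\theta\gamma^{2K}$. Also, $\log(1+u)\le(1+\log(1+u))\,u/(1+u)$ for all $u\ge0$. Including the term $u_{xx}=\theta$, we obtain
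$$\theta\sigma^2/P_x+\sum_{y\in\mathcal A}\log(1+u_{yx})=O(K\log N).$$

Let $w=10^\eta\gamma^W=N^{O(1)}$. By (8), each member $x'$ of the tuple has $u_{yx'}\le wu_{yx}$ and $1/P_{x'}\le w/P_x$. Moreover, $\log(1+wu)\le w\log(1+u)$. Hence, with probability at least $\exp(-O(wK\log N))$, the device $x'$ satisfies (1) even when all of $\mathcal A\setminus\{x'\}$ interferes. This test involves only the fades at $z_{x'}$.

The launch event is that every member draws $\chi$, passes its test, and receives a packet. The members have distinct BSs, so this event has probability at least
$$(a/n_Z)^n\exp(-O(nwK\log N))\ge\exp(-N^{C_1})$$
for a suitable $C_1$. The launch events of different squares use disjoint sets of draws, none of which is revealed by $\mathcal G_t$. This proves the property.

**Step 4: A ready square is unlikely to be open later.** Let $L=N^{C_1+1}\ge K$. We claim that, for any square, any slot $t$, and $L\le d\le M$,
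$$\mathbb P\{\text{ready in slot }t\text{ and open in slot }t+d\}\le2\gamma^{-d/(4\eta)}.\tag{10}$$

Consider $n$ devices of a trap in a common phase. By (7) and (8), with probability at least $\gamma^{-1/(16\eta)}$ each of them fails because of the other $n-1$ alone. This event involves only their codes and the fades at their BSs, and it does not depend on the value of the common phase. Such events are independent across slots and across traps.

Put $b=\lceil\gamma^{d/(4\eta)}\rceil$. Given $\mathcal G_t$, each ready square independently has a launch followed by $d-1$ such failures with probability at least
$$e^{-N^{C_1}}\gamma^{-d/(16\eta)}\ge\gamma^{-d/(8\eta)}\ge b^{-1/2}.$$
Its group is then in phase $d$ in slot $t+d$.

Take a $b\times b$ block of squares, and suppose that at least $b$ of them are ready. By the Chernoff bound, except with probability $e^{-\sqrt b/8}$, at least $\sqrt b/2\ge N$ groups reach phase $d$. Since $d\ge N\ell$, we have $\gamma^{d-N}\ge(12bs)^\eta$. By (9) and Lemma 1, no square of the block is then open in slot $t+d$.

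The expected number of squares in the block that satisfy the event in (10) is thus at most $b+b^2e^{-\sqrt b/8}\le2b$. By translation invariance, all $b^2$ squares have the same probability, which proves (10).

**Step 5: Open slots are rare.** Let $\beta=C_1+2$, so that $M\ge NL$. Fix a square. Let $\mathcal B_t$ be the event that it is open in slot $t$, in some slot of $[t+\ell,t+K]$, and in some slot of $[t+2L,t+NL]$. We show that $\mathbb P(\mathcal B_t)\le2/N$.

By (10), the probability that $\mathcal B_t$ occurs and the square is ready in some slot of $[t,t+K]$ is at most $2(K+1)NL\gamma^{-L/(4\eta)}\le1/N$.

Now suppose that $\mathcal B_t$ occurs and the square is never ready in $[t,t+K]$. In slot $t$, fewer than $n$ trap devices are idle, and fewer than $N/4$ have phase above $\ell$. Split the phases $1,\dots,\ell$ into at most $N/(4n)+1$ intervals of length at most $W$, and form as many disjoint tuples as possible within each interval. These tuples cover at least $N/2-2n\ge N/4$ devices.

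If none of these devices succeeded in $[t,t+K]$, their phases would exceed $\ell$ throughout $[t+\ell,t+K]$, contradicting $\mathcal B_t$. So one of them succeeds. In the first slot in which this happens, the tuples are intact and their phases are at most $\ell+K\le2K$.

A member of a tuple has thus succeeded while the square was not ready. For each of the $N$ trap devices and each of the $K+1$ slots, this has probability at most $N^{-5}$. The total is at most $1/N$, so $\mathbb P(\mathcal B_t)\le2/N$.

If no two elements of a set of slots differ by an amount in $[A,B]$, then any $B$ consecutive slots contain at most $A$ of them. The open slots $t$ for which $\mathcal B_t$ fails are covered by two such sets, with $(A,B)=(\ell,K)$ and $(A,B)=(2L,NL)$. The long-run expected fraction of open slots is therefore at most $1/N+2/N+2/N=5/N$.

**Step 6: Throughput.** By the Campbell–Mecke formula, $T$ is the long-run expected success rate of the devices in one square, divided by $\alpha s^2$. There are three kinds of successes.

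- Successes in phases above $N$ contribute at most $1/N$.
- Successes in phases at most $N$, while the square has a trap and is not open, contribute at most $e^{-N/(4D)}$.
- All others occur while the square is open or has no trap. The number of devices in the square has second moment at most $2(\alpha s^2)^2$. By the Cauchy–Schwarz inequality, these successes contribute at most $\big(2(5/N+e^{-N^N})\big)^{1/2}$.

Hence $T=O(N^{-1/2})$. ∎

### B. Proof of Theorems 1(b) and 3(a)

Let $H\le M$ be a large integer, and let $n=1+\lceil3D\log H\rceil$. Let $I$ be any window of $\lfloor H/2\rfloor$ consecutive slots after slot $H$. The index $j$ runs over the powers of two in $[j_0,H/4]$, where $j_0$ is itself a power of two.

To each $j$ we assign a crowd in $\Phi$, of some size $N\ge n$. By Lemma 2, except with probability $O(1/H)$, all these crowds exist and (3) holds for $x=o$. A slot is *$j$-quiet* if fewer than $n$ members of the crowd have phase above $j$.

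For a suitable $\Lambda\ge1$, we will verify two properties for all $j$, outside an event of probability $O(1/H)$.

- **(P1)** A member with phase above $j$ jams $o$ whenever $1\le m_o\le j/\Lambda$.
- **(P2)** Any two $j$-quiet slots of $I$ are less than $2j$ apart.

These properties bound the throughput. The exceptional event, and the successes of $o$ while it is jammed by $n$ devices, contribute $O(1)$ to the expected number of its successes in $I$. By (P1), every other success in a phase at most $j/\Lambda$ lies in a $j$-quiet slot.

By (P2), there are at most $2j_0$ such successes in phases up to $j_0/\Lambda$, and at most $4\Lambda+1$ in each range $(j/(2\Lambda),j/\Lambda]$. The whole window holds at most $4\Lambda+1$ successes in phases above $H/(8\Lambda)$. Therefore
$$T=O\big((j_0+\Lambda\log H)/H\big).\tag{11}$$

**Geometric ladders.** Take $H=M$, $\Lambda=4$, and $N=\lceil2Dj\rceil+2n$. Let $j_0$ be the least power of two above $C_2\log M$, where $C_2$ is a large constant. The hypothesis gives $6\eta D/\alpha\le0.6\log\gamma$. By (3),
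$$g(y,o)\ge\gamma^{-0.6j}M^{-O(1)}\ge\gamma^{-3j/4},$$
which proves (P1).

Let $t\in I$. Except with probability $Ne^{-aj}\le M^{-3}$, every member receives a packet in $[t-2j,t-j-1]$. We assume this for all $t\in I$ and all $j$. By Lemma 1, at most $2Dj$ members succeed in $[t-2j,t-1]$. So at least $2n$ members transmit and fail throughout $[t-j,t-1]$.

If $t$ is $j$-quiet, at least $n$ of these members must have wrapped, so each was in phase $M$ in some slot of $[t-j,t-1]$. Their phases were then at least $M/2>j$ throughout $[t-M/2,t-j]$. No slot of that interval is $j$-quiet, which proves (P2). Now (11) gives Theorem 1(b).

**Polynomial ladders.** Take $j_0=1$ and $n'=\lceil2k\rceil n$. Use a single crowd of size $N=2n'+3n\le(4k+5)n$. By (3), (P1) holds with
$$\Lambda=\big(2^\eta e^{3\eta N/\alpha}\big)^{1/k}=O(H^{0.9\varepsilon}).$$

Outside an event of probability $O(1/H)$, the following hold throughout $I$.

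- **(G1)** No member succeeds while $n-1$ other members jam it.
- **(G2)** At most $2n$ members are idle in any slot.

Indeed, (G1) fails with probability at most $NH\cdot H^{-3}$ by Lemma 1. For (G2), fix an integer $w$ with $2^{4k+5}(1-a)^w\le e^{-1/D}$. The probability that $n$ members receive no packet in $w$ given slots is at most $2^N(1-a)^{wn}\le H^{-3}$. An idle member that did receive a packet in the preceding $w$ slots must have succeeded in them, and there are at most $Dw\le n$ such members.

Say that a slot *has level $A$* if at least $n'$ active members have phase at most $A$.

*Claim.* Let $A\le H/4$ be a power of two. If slot $t$ has level $A$ and $[t,t+A]\subset I$, then in some slot of $[t,t+A]$ there are $n'$ active members whose phases are at most $3A/2$ and within a factor 3 of each other.

The proof is by induction, and the case $A=1$ is immediate. For $A\ge2$, let $Y$ consist of the $n'$ active members with the lowest phases in slot $t$. If none of them succeeds in $[t,t+A/2-1]$, their phases in slot $t+A/2$ lie in $(A/2,3A/2]$, as required.

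Otherwise, let $y\in Y$ be the first to succeed, in slot $t_1<t+A/2$. A member outside $Y$ with phase above $A/2$ in slot $t_1$ has climbed without interruption since slot $t$. Its phase is therefore at least that of $y$, and it jams $y$. By (G1), there are fewer than $n$ such members. By (G2), at least $N-n'-n-2n=n'$ active members then have phase at most $A/2$. So $t_1$ has level $A/2$, and the induction hypothesis proves the claim.

Now let $t,t'\in I$, where $t$ is $j$-quiet and $t'\ge t+2j$. By (G2), slot $t$ has level $j$. The claim gives a slot $t_*\in[t,t+j]$ and $n'$ members whose power levels in that slot lie within a factor $3^k\le2^{\lceil2k\rceil}$. By the pigeonhole principle, $n$ of them have power levels within a factor 2, so they jam one another.

Their power ratios can only shrink while they all fail, and they cannot wrap in $I$ because $3j/2+H/2<M$. By (G1), they fail for the rest of $I$. In slot $t'$ their phases exceed $j$, so $t'$ is not $j$-quiet. This proves (P2).

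By (11), $T\le H^{\varepsilon-1}$ for all large $H\le M$. Take $H=M$ if $M$ is finite, and let $H\to\infty$ otherwise. ∎

### C. Proof of Theorem 3(b)

Write $\langle x\rangle=2+|x|$, $b=(\eta-2)/2$, and $w(y,x)=\max\{1,\langle y\rangle/\langle x\rangle\}^b$. Note that $\alpha\ge\tilde\alpha\ge1$. The argument is unchanged when the typical device is added to $\Phi$.

**Step 1: A bound on the geometry.** We show that there are a constant $C_\eta$ and an almost surely finite $Z\ge0$ such that, for every device $x$,
$$\sum_{y\ne x}g(y,x)w(y,x)\le C_\eta\,\alpha\log\langle x\rangle+Z.\tag{12}$$

Extend $R$ to the plane as the distance to the nearest BS. For $v\in\mathbb Z^2$, we have $\mathbb P\{R(v)^2>\log\langle v\rangle\}=\langle v\rangle^{-\pi}$, which is summable. The function $R$ is 1-Lipschitz. Hence, for all but finitely many devices $x$, we have $R(y)\le r_x:=2\sqrt{\log\langle x\rangle}$ whenever $\langle y\rangle\le4\langle x\rangle$.

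For such $x$ and $y$, we have $w(y,x)\le4^b$ and
$$g(y,x)\le f_x(y):=\min\{1,(2r_x/|y-x|)^\eta\},\qquad\int f_x=\frac{16\pi\eta}{\eta-2}\log\langle x\rangle .$$
Since $e^f-1\le2f$ on $[0,1]$, the Poisson Chernoff bound gives
$$\mathbb P\Big\{\sum_{y\neq x}f_x(y)>2\alpha\int f_x+3\log\langle x\rangle\Big\}\le\langle x\rangle^{-3}.$$
By the Mecke formula, only finitely many devices violate this bound.

If $\langle y\rangle>4\langle x\rangle$, then $|y-z_x|\ge\langle y\rangle/2$. These terms total at most $2^\eta\sum_yR(y)^\eta\langle y\rangle^{b-\eta}$, which does not depend on $x$ and has finite mean because $\eta-b>2$. The same series shows that the sum in (12) is finite for each of the finitely many exceptional devices. This proves (12).

**Step 2: A barrier for the phases.** Condition on the geometry, and extend the independent draws to negative slots. Let $c_0=\min\{1,b/(6\theta C_\eta)\}$ and $s=b/k$. Then $k\le1$ and $s\ge6\theta C_\eta\tilde\alpha$.

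Let $E_x(t)$ be the event that, in slot $t$,
$$h_{x,z_x}>\theta\Big(\sigma^2/\rho_1+3\sum_{y\ne x\text{ on the code of }x}g(y,x)w(y,x)h_{y,z_x}\Big).$$
These events are independent across slots. By Jensen's inequality and (12),
$$\mathbb P(E_x(t))\ge q_x:=\zeta\langle x\rangle^{-s/2},$$
where $\zeta\in(0,1]$ does not depend on $x$.

For $V\ge1$, let $\mathcal B(t_0)$ be the following event: for some device $x$ and integer $d\ge0$, $E_x$ fails in each of the $\lfloor(V\langle x\rangle^s+d)/2\rfloor$ slots preceding $t_0-d$. Summing over $d$ gives
$$\mathbb P(\mathcal B(t_0))\le\sum_x\frac{3e}{q_x}\exp\big(-\zeta V\langle x\rangle^{s/2}/2\big).$$
The series converges, and it tends to zero as $V\to\infty$. Fix $V$ so that it is at most $1/2$.

We claim that, outside $\mathcal B(t_0)$, every device $y$ satisfies
$$m_y(t)\le F(y,t):=V\langle y\rangle^s+t_0-t\qquad(0\le t\le t_0).$$
Suppose not. Let $\tau$ be the first slot with a violation, say by device $x$, and put $F=F(x,\tau)$. For $1\le i\le F/2$, the device $x$ failed in slot $\tau-i$ in a phase above $F/2$. In that slot, every device $y$ had phase at most
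$$F(y,\tau)+F/2\le\tfrac32F\max\{1,\langle y\rangle/\langle x\rangle\}^s .$$
Thus $P_y/P_x\le3^kw(y,x)\le3w(y,x)$, and $E_x(\tau-i)$ would have implied a success. None of these events occurred, so $\mathcal B(t_0)$ holds with $d=t_0-\tau$. This proves the claim.

**Step 3: Guaranteed service.** Outside $\mathcal B(t)$, every device has $P_y\le\rho_1V^k\langle y\rangle^b$ in slot $t$. Fix a device $x$. Let $Y(t)$ be the indicator that $\mathcal B(t)$ does not occur and that, in slot $t$,
$$h_{x,z_x}>\theta\Big(\sigma^2/\rho_1+V^k\sum_{y\ne x}g(y,x)\langle y\rangle^bh_{y,z_x}\Big).$$
This inequality has positive probability by (12). It is independent of $\mathcal B(t)$, which involves only earlier slots. Hence $\mu_x=\mathbb E[Y(t)]$ is positive, and it does not depend on $a$ or $M$.

An active device $x$ succeeds whenever $Y(t)=1$. With arrival indicators $A(t)$, its queue length therefore satisfies
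$$Q(t+1)\le(Q(t)-Y(t))^++A(t).$$
The sequence $(Y(t),A(t))$ is stationary and ergodic, because it is a time-invariant function of draws that are i.i.d. across slots. Loynes' theorem [10] states that a single-server queue with stationary ergodic input, started empty, converges in law to a finite limit when its mean arrival rate is below its mean service rate. The queue of $x$ is dominated by such a queue whenever $a<\mu_x$, and so it is stable. ∎

## References

[1] M. Gharbieh, H. ElSawy, A. Bader, and M.-S. Alouini, "Spatiotemporal stochastic modeling of IoT enabled cellular networks: Scalability and stability analysis," arXiv:1609.05384, 2016.

[2] N. Jiang, Y. Deng, X. Kang, and A. Nallanathan, "Random access analysis for massive IoT networks under a new spatio-temporal model: A stochastic geometry approach," arXiv:1704.01988, 2017.

[3] Y. Zhong, M. Haenggi, T. Q. S. Quek, and W. Zhang, "On the stability of static Poisson networks under random access," *IEEE Trans. Commun.*, vol. 64, 2016.

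[4] A. AlAmmouri, J. G. Andrews, and F. Baccelli, "Stability and metastability of traffic dynamics in uplink random access networks," arXiv:1906.04683, 2019.

[5] B. Khoshnevis and B. H. Khalaj, "Analysis of a deterministic power level selection algorithm with small and large power steps for Aloha networks under saturation," *Wireless Networks*, doi:10.1007/s11276-007-0057-2.

[6] A. L. Moustakas, P. Mertikopoulos, and N. Bambos, "Power optimization in random wireless networks," arXiv:1202.6348, 2012.

[7] D. J. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[8] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[9] J. Håstad, T. Leighton, and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, 1996.

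[10] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.
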